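# Exact ordering conditions for k-out-of-n Weibull systems whose rates have ordered gaps

Claude

*Autonomous unpublished manuscript*

## Abstract

Take two samples of $n$ independent Weibull lifetimes with common shape $\alpha>0$ and scale parameters $\lambda_1\le\dots\le\lambda_n$ and $\theta_1\le\dots\le\theta_n$. Suppose that $\theta_i^\alpha-\lambda_i^\alpha$ is increasing in $i$. We prove that the $k$th order statistics satisfy $X^\lambda_{k:n}\le_{rh}X^\theta_{k:n}$ if and only if $M_k(\theta^\alpha)\le M_k(\lambda^\alpha)$. Here $M_k=e_1+(k-1)e_{k+1}/e_k$, and the $e_j$ are the elementary symmetric polynomials. The same inequality characterizes the likelihood ratio order in two cases. The first allows any number of distinct rates, provided that $25(\theta_n^\alpha-\theta_1^\alpha)\le\theta_1^\alpha+\dots+\theta_{n-k+1}^\alpha$. The second is the multiple-outlier model with common group sizes and nested parameters, with no bound on their spread. An example with three component types shows that some restriction is needed.

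## 1. Introduction

Pledger and Proschan (1971) showed that spreading out the rates of an exponential sample, in the sense of majorization, makes every order statistic stochastically larger. Much later work asks when the conclusion holds in a stronger order; see Balakrishnan and Zhao (2013) for a survey. Ding and Li (2012) obtained the reverse hazard rate order, for rational rates. The hazard rate order, and hence the likelihood ratio order, can fail for the maximum of three variables (Boland et al., 1994).

We consider independent lifetimes with survival functions $e^{-(\lambda_it)^\alpha}$, $i=1,\dots,n$, and call the numbers $\lambda_i^\alpha$ their *rates*. The $k$th smallest lifetime $X^\lambda_{k:n}$ is the life of an $(n-k+1)$-out-of-$n$ system. With $y_i=e^{(\lambda_it)^\alpha}-1$, its distribution function is
$$F^\lambda_{k:n}(t)=e^{-\sum_i(\lambda_it)^\alpha}\sum_{j=k}^ne_j(y_1,\dots,y_n).\tag{1.1}$$
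Put
$$M_k=e_1+(k-1)\frac{e_{k+1}}{e_k},$$
where $e_{n+1}=0$. Expanding (1.1) at the origin gives
$$F^\lambda_{k:n}(t)=e_k(\lambda^\alpha)\,t^{k\alpha}\Big(1-\tfrac12M_k(\lambda^\alpha)\,t^\alpha+O(t^{2\alpha})\Big).\tag{1.2}$$
Therefore
$$M_k(\theta^\alpha)\le M_k(\lambda^\alpha)\tag{1.3}$$
is necessary for $X^\lambda_{k:n}\le_{rh}X^\theta_{k:n}$, and so also for $X^\lambda_{k:n}\le_{lr}X^\theta_{k:n}$.

Likelihood ratio comparisons of two heterogeneous samples under majorization-type conditions have concentrated on parallel systems, where $k=n$. For exponential components, Dykstra et al. (1997) treated $n=2$, and Zhao and Balakrishnan (2012) treated multiple-outlier models. Torrado and Kochar (2015) proved Weibull versions of both results for $\alpha\le1$, and asked what happens for general $n>2$. Wang and Zhao (2016) and Wang and Cheng (2022) gave further sufficient conditions for parallel systems, the latter for $n\le5$.

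For $1<k<n$, exact conditions are known mainly when one sample is homogeneous. Bon and Păltănea (2006) found the condition for the usual stochastic order, and Yu (2016) found it for the hazard rate order. Zhao et al. (2009) found it for the likelihood ratio order when $k=2$, and their threshold agrees with (1.3). The idea of reading the condition off at the origin comes from this line of work. Kochar and Xu (2011) studied the skewness of general order statistics in multiple-outlier models.

Here both samples may be heterogeneous, and $k$ and $n$ are arbitrary. We assume that each gap between consecutive rates of the second sample is at least the corresponding gap of the first. Then (1.3) is necessary and sufficient for:

* the reverse hazard rate order, with no further assumption (Theorem 4.1);
* the likelihood ratio order, if the range of the second sample's rates is at most $1/25$ of the sum of its $n-k+1$ smallest rates (Theorem 4.2);
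* the likelihood ratio order in multiple-outlier models with common group sizes and nested parameters (Theorem 4.6).

The question of Torrado and Kochar has a negative answer under majorization alone (Example 4.3). Corollary 4.7 gives positive versions, which are not confined to parallel systems. Our main outside tool is the monotonicity of ratios of Schur polynomials, which Khare and Tao (2021) derived from an inequality of Lam et al. (2007).

Section 2 fixes terminology. Section 3 proves a differential inequality for the surviving components (Lemma 3.5) and some related estimates. Section 4 contains the theorems and counterexamples.

## 2. Basic definitions

The words *increasing* and *decreasing* are used in the weak sense. Parameter vectors are positive and arranged in increasing order, and powers of vectors are taken coordinatewise.

**Definition 2.1.** Let $X,Y$ have distribution functions $F,G$ and positive densities $f,g$ on $(0,\infty)$. We write $X\le_{rh}Y$ (*reverse hazard rate order*) if $G/F$ is increasing, and $X\le_{lr}Y$ (*likelihood ratio order*) if $g/f$ is increasing.

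The second order implies the first, and both are invariant under the time change $t\mapsto t^\alpha$; see Shaked and Shanthikumar (2007).

**Definition 2.2.** We write $\lambda\preceq^w\theta$ if $\sum_{i\le j}\theta_i\le\sum_{i\le j}\lambda_i$ for all $j$. If equality also holds for $j=n$, then $\theta$ *majorizes* $\lambda$.

**Definition 2.3.** The vector $\theta$ *has wider gaps* than $\lambda$ if $\theta_i-\lambda_i$ is increasing in $i$.

This is the dispersive order between the empirical distributions of the two vectors.

Set $e_0=1$, and set $e_r=0$ if $r$ is negative or exceeds the number of variables. Define
$$[r,s]=e_re_s-e_{r+1}e_{s-1}.$$
For $r\ge s\ge0$ this is the Schur polynomial whose diagram has two columns, of lengths $r$ and $s$. At positive arguments it is positive if $r$ is at most the number of variables, and zero otherwise. Note that $[r,0]=e_r$. We use two published results.

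**(KT)** (Khare and Tao, 2021; the two-column case of their monotonicity result for Schur ratios.) If $r\ge s\ge0$, $r'\ge s'\ge0$, $r\ge r'$, $s\ge s'$ and $[r',s']\ne0$, then $[r,s]/[r',s']$ is increasing in each variable on the positive orthant.

**(ML)** (Marcus and Lopes, 1957.) For $1\le r\le n$, the ratio $e_r/e_{r-1}$ is concave on $(0,\infty)^n$.

In particular, $M_k$ is symmetric and concave, and its partial derivatives are at least $1$.

We also use the following elementary *sign rule*. Suppose that $\sum z_i=0$, and that $z_i\le0$ up to some index and $z_i\ge0$ after it. Then $\sum b_iz_i\ge0$ for every increasing $b$.

## 3. Preliminary results

In this section $\alpha=1$, $2\le k\le n$, $m=n-k+1$ and $D=t\,d/dt$. The functions $u$ and $v$ below are those of Torrado and Kochar (2015) for $\alpha=1$.

**Lemma 3.1.** *For $x>0$ let $y=e^x-1$, $u=x/y$, $v=x+u$ and $\kappa=v-1$. Then*
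$$u'=-\kappa/y,\qquad 0\le u''\le\tfrac16,\qquad 1-u\le\tfrac x2\le\kappa\le\tfrac x2+\tfrac{x^2}{12}.$$
*Moreover, $\kappa/y$ is decreasing and at most $\frac12$, $\ \frac12\le v'\le1$, and $x-u\kappa=xv'\ge\kappa$.*

**Proof.** The formula for $u'$ follows by differentiation. With $z=x/2$ we have $u=z\coth z-z$, $v=z\coth z+z$ and $u''=(z\coth z-1)/(2\sinh^2z)$. The displayed bounds follow from $0\le z\coth z-1\le z^2/3$. The other claims follow from convexity, $u'(0+)=-\frac12$ and $\kappa(0+)=0$. ∎

Put $x_i=\lambda_it$, and let $y_i,u_i,v_i,\kappa_i$ be the values of these functions at $x_i$. Then $Dy_i=v_iy_i$ and $Du_i=-\kappa_iu_i$. Symmetric polynomials are evaluated at $y$ unless stated otherwise. A subscript on a bracket lists deleted variables. By (KT) and Euler's identity, a nonzero ratio $R$ of the type in (KT), of degree $g$, satisfies
$$gv_1\le D\log R\le gv_n.\tag{3.1}$$

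Expanding in one or two variables gives, for $r\ge1$,
$$[r,r]=[r,r]_i+y_i[r,r-1]_i+y_i^2[r-1,r-1]_i,\tag{3.2}$$
$$\begin{aligned}[r,r]={}&[r,r]_{ij}+(y_i+y_j)[r,r-1]_{ij}+(y_i^2+y_iy_j+y_j^2)[r-1,r-1]_{ij}\\&+y_iy_j\big([r,r-2]_{ij}+(y_i+y_j)[r-1,r-2]_{ij}+y_iy_j[r-2,r-2]_{ij}\big).\end{aligned}\tag{3.3}$$

The probability of exactly $r$ failures by time $t$ is $P_r=e^{-\sum x_i}e_r$. Given this event, component $i$ has failed with probability $\pi_i^{(r)}=y_i[r-1,0]_i/e_r$. These probabilities sum to $r$, and direct expansion shows that
$$y_i\big(1-\pi_i^{(r-1)}\big)=\frac{e_r}{e_{r-1}}\pi_i^{(r)},\qquad [r,r]-[r,r]_i=e_r^2\pi_i^{(r)}-e_{r+1}e_{r-1}\pi_i^{(r-1)}.\tag{3.4}$$
Summing the second identity, and then applying Euler's identity to (3.2), we get
$$\sum_i\big([r,r]-[r,r]_i\big)=e_r^2+(r-1)[r,r],\qquad e_r^2=[r,r]+\tfrac12\sum_iy_i[r,r-1]_i.\tag{3.5}$$

Write $\pi_i=\pi_i^{(k-1)}$, $\pi_i^+=\pi_i^{(k)}$, $A=e_k/e_{k-1}$ and $a=e_{k+1}/e_k$. The numbers
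$$\nu_i=\pi_i^+-\pi_i=\frac{\partial\log A}{\partial\log y_i}=\frac{y_i[k-1,k-1]_i}{e_ke_{k-1}}$$
form a probability vector, and we write $\nu(\xi)=\sum\nu_i\xi_i$. For $k<n$, let $\nu^+$ be the same vector with $k+1$ in place of $k$. By (3.4), $\nu(y)=kA-(k+1)a$. Set
$$\varepsilon=\frac{\nu(\kappa)}{\nu(y)}\le\frac12,\qquad\Theta=\nu(y)+2a=kA-(k-1)a.$$

Let $I_i$ indicate that component $i$ has failed. Conditionally on exactly $k-1$ failures,
$$c_{ij}:=-\operatorname{Cov}(I_i,I_j)=\frac{y_iy_j[k-2,k-2]_{ij}}{e_{k-1}^2}>0\qquad(i\ne j).$$
Since $\sum I_i$ is constant under this conditioning,
$$\langle\xi,\eta\rangle:=\operatorname{Cov}\Big(\sum\xi_iI_i,\sum\eta_iI_i\Big)=\sum_{i<j}c_{ij}(\xi_j-\xi_i)(\eta_j-\eta_i).\tag{3.6}$$

**Lemma 3.2.** (a) *The ratio $\pi_i^+/\pi_i$ is decreasing in $i$. So is $\nu_i^+/\nu_i$ when $k<n$.*

(b) *If $b$ is increasing, then $0\le\langle b,\kappa\rangle\le\varepsilon\langle b,y\rangle$.*

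**Proof.** Deleting a larger variable leaves smaller variables behind. Hence a ratio of the type in (KT) is decreasing in the index of a deleted variable. This proves (a).

In (b), the first inequality follows from (3.6). For the second, by linearity we may take $b$ to be the indicator of $\{j>j_0\}$. Then $\langle b,\xi\rangle=\sum z_j\xi_j$, where $z_j\le0$ for $j\le j_0$ and $z_j=\sum_{i\le j_0}c_{ij}$ for $j>j_0$. By (3.2),
$$\frac{\nu_j}{c_{ij}}=\frac1{Ay_i}\left(\frac{[k-1,k-1]_{ij}+y_i[k-1,k-2]_{ij}}{[k-2,k-2]_{ij}}+y_i^2\right),$$
which is decreasing in $j$. Thus $z_j/\nu_j$ is increasing for $j>j_0$. Consequently the numbers $y_j\big(z_j-\nu_j\langle b,y\rangle/\nu(y)\big)$ satisfy the hypotheses of the sign rule. Applying it to the increasing sequence $-\kappa_j/y_j$ gives (b). ∎

The partial derivative of $M_k$ in its $i$th variable is $1+(k-1)[k,k]_i/e_k^2$. So the gradient of $M_k$ is a positive multiple of the vector
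$$w_i=\frac{e_k^2+(k-1)[k,k]_i}{e_k^2+(k-1)[k,k]}.$$
This vector is homogeneous of degree zero. By (3.2) and (3.5), $0<w_i\le1$ and $\sum w_i=m$.

**Lemma 3.3.** *If $b$ is increasing, then $\sum b_iw_i(y)\le\sum b_iw_i(\lambda)$ for all $t>0$.*

**Proof.** If $k=n$, then $w_i=1/n$, so assume $k<n$. Put $\omega_i=1-[k,k]_i/[k,k]$. By (3.5),
$$1-w_i=(k-1)\frac{\omega_i}{\sum_l\omega_l},\qquad\sum_l\omega_l=k-1+\frac1{1-a/A}.$$
As $t\downarrow0$ we have $y/t\to\lambda$. It is therefore enough to show that $\sum b_i\omega_i/\sum\omega_i$ increases with $t$.

On functions of $y$, the operator $D$ is a nonnegative combination of the operators $\partial_J=\sum_{l\in J}y_l\,\partial/\partial y_l$ with $J=\{j,\dots,n\}$. Fix such a set $J$, and let $\eta_i=\partial_J\log\omega_i$ and $\bar\eta=\partial_J\log\sum\omega_i$. We establish three facts.

(i) *$\bar\eta\le0$.* By Lemma 3.2(a), $\partial_J\log(a/A)=\sum_{l\in J}(\nu_l^+-\nu_l)\le0$.

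(ii) *$\eta_i\ge0$ for $i\in J$.* By (3.2) and (KT), $\omega_i$ is decreasing in $y_l$ for each $l\ne i$. It has degree zero, so $\eta_i=-\partial_{J^c}\log\omega_i\ge0$.

(iii) *$\eta_i\le\eta_j$ if $i<j$ and $i,j\notin J$.* In this paragraph all brackets have $y_i$ and $y_j$ deleted, and $z=y_i+y_j$. By (3.2) and (3.3),
$$\frac{\omega_j}{\omega_i}=\frac{y_j(1+y_iR)}{y_i(1+y_jR)},\qquad R=\frac{G_{k-2}+y_iy_j[k-2,k-2]}{G_{k-1}},\qquad G_s=[k,s]+z[k-1,s].$$
Since $y_i\le y_j$, it suffices to show that $R$ is decreasing in each $y_l$ with $l\ne i,j$.

The term $[k-2,k-2]/G_{k-1}$ is decreasing by (KT). If $k=n-1$, then $[k,s]=0$, and (KT) also covers $G_{k-2}/G_{k-1}$. Otherwise, $\partial\log G_s/\partial y_l$ is a weighted mean of the logarithmic derivatives of $[k,s]$ and $[k-1,s]$. By (KT), both of these increase with $s$, and the first is the larger. The weight of the first increases as $s$ goes from $k-2$ to $k-1$, by the Plücker identity
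$$[k,k-1][k-1,k-2]-[k,k-2][k-1,k-1]=[k,k][k-2,k-2]\ge0.$$
Hence $G_{k-2}/G_{k-1}$ is decreasing in $y_l$, which proves (iii).

By (i)–(iii), the numbers $\omega_i(\eta_i-\bar\eta)$ satisfy the hypotheses of the sign rule. Thus $\sum b_i\omega_i(\eta_i-\bar\eta)\ge0$, as required. ∎

Call a vector $b$ *admissible at $\lambda$* if it is increasing and $\sum b_iw_i(\lambda)\le0$. Such a direction widens the gaps and, to first order, does not increase $M_k$.

**Lemma 3.4.** *Suppose that $\theta$ has wider gaps than $\lambda$ and that $M_k(\theta)\le M_k(\lambda)$. Then there is a smooth path $\mu(\tau)$, $0\le\tau\le1$, of positive increasing vectors from $\lambda$ to $\theta$, whose velocity is admissible at every point. Along it,*
$$\mu_n-\mu_1\le\theta_n-\theta_1,\qquad\sum_{i\le m}\mu_i\ge\sum_{i\le m}\theta_i.$$

**Proof.** We have $\theta_1\le\lambda_1$, since otherwise $\theta_i>\lambda_i$ for all $i$. Define
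$$\mu_i(\tau)=z(\tau)+(1-\tau)(\lambda_i-\lambda_1)+\tau(\theta_i-\theta_1),$$
where $z(\tau)$ is chosen so that $M_k(\mu(\tau))=(1-\tau)M_k(\lambda)+\tau M_k(\theta)$. The choice $z=\theta_1$ gives a value at most $M_k(\theta)$, and $z=\lambda_1$ gives a value at least $M_k(\lambda)$. So a unique solution exists in $[\theta_1,\lambda_1]$, and it is smooth by the implicit function theorem.

The velocity $b$ is admissible by construction, and the bound on the range is clear. Finally, $\sum_{i\le m}b_i\le\sum b_iw_i(\mu)\le0$, because $b$ is increasing, $0\le w_i\le1$ and $\sum w_i=m$. ∎

The next lemma turns the condition at the origin into an inequality that holds at all times.

**Lemma 3.5.** *Let $b$ be admissible at $\lambda$, and put $B(t)=-\sum b_i(1-\pi_i)$. Then*
$$B\ge0,\qquad0\le DB\le\varepsilon\Theta B.$$

**Proof.** By (3.4), $\sum_ly_l(1-\pi_l)=kA$. Applying $y_i\,\partial/\partial y_i$ gives
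$$\operatorname{Cov}\Big(I_i,\sum_ly_lI_l\Big)=A(\pi_i^+-k\nu_i)=A\big(k\pi_i-(k-1)\pi_i^+\big).$$
Also by (3.4), $1-w_i(y)=(k-1)(A\pi_i^+-a\pi_i)/\Theta$. Together these identities give
$$w_i(y)=1-\pi_i+\Theta^{-1}\operatorname{Cov}\Big(I_i,\sum_ly_lI_l\Big).$$
Hence, by Lemma 3.3,
$$B=\frac{\langle b,y\rangle}\Theta-\sum b_iw_i(y)\ge\frac{\langle b,y\rangle}\Theta\ge0.$$
Since $DB=\langle b,v\rangle=\langle b,\kappa\rangle$, Lemma 3.2(b) completes the proof. ∎

**Lemma 3.6.** *Let $\delta=x_n-x_1$ and $\sigma_i=D\log\big([k-1,k-1]_i/[k-1,k-1]\big)$. Then $-D\log(1-\pi_i)\le\delta$ for all $i$. For $i<j$,*
$$\sigma_j-\sigma_i\le2\delta,\qquad D\log c_{ij}\le3\delta.$$

**Proof.** Put $r=k-1$, and note that $v_n-v_1\le\delta$. The first bound follows from (3.1) and $1/(1-\pi_i)=1+y_i[r-1,0]_i/[r,0]_i$.

Let $T_0,T_1,T_2$ be the three terms on the right of (3.2). By (3.1), both $D\log(T_1/T_0)$ and $D\log(T_2/T_1)$ lie in $[v_i-v_n,\,v_i-v_1]$. The logarithmic derivative of a sum of positive terms is a weighted mean of their logarithmic derivatives. Therefore
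$$-2(v_i-v_1)\le\sigma_i\le2(v_n-v_i),\qquad D\log(T_1/[r,r])\ge-\delta.$$
The first estimate gives $\sigma_j-\sigma_i\le2\delta$. The second, with (3.5), gives $D\log([r,r]/e_r^2)\le\delta$.

Now let $T^*=y_iy_j[r-1,r-1]_{ij}$. By (3.1), every nonzero term $T$ in the expansion (3.3) satisfies $D\log(T/T^*)\ge-2\delta$. (For the term containing $[r,r-2]_{ij}$, compare both brackets with $[r-1,r-2]_{ij}$.) Hence $D\log(T^*/[r,r])\le2\delta$. Since $c_{ij}=T^*/e_r^2$, the last bound follows. ∎

## 4. Main results

In each theorem below, the necessity of (1.3) follows from (1.2). The time change $t\mapsto t^\alpha$ reduces sufficiency to the case $\alpha=1$. Then $X_{1:n}$ is exponential with rate $M_1$, so we may assume $k\ge2$.

Write $F$ and $f$ for the distribution function and density of $X^\lambda_{k:n}$. Put $\partial_b=\sum b_i\,\partial/\partial\lambda_i$ and
$$U_r=\sum_i\pi_i^{(r)}u_i,\qquad h=\sum_ix_i(1-\pi_i)=AU_k.$$
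Conditioning on component $i$ gives $\partial F/\partial\lambda_i=tP_{k-1}(1-\pi_i)$. With (3.4), and with $B$ as in Lemma 3.5, we have
$$\partial_bF=-tP_{k-1}B,\qquad tf=P_{k-1}h=P_kU_k,\qquad D\log P_r=U_r-\frac{e_{r+1}}{e_r}U_{r+1}\quad(r<n).\tag{4.1}$$

We begin with the reverse hazard rate order.

**Theorem 4.1.** *Let $\alpha>0$ and $1\le k\le n$. Suppose that $\theta^\alpha$ has wider gaps than $\lambda^\alpha$. Then*
$$X^\lambda_{k:n}\le_{rh}X^\theta_{k:n}\iff M_k(\theta^\alpha)\le M_k(\lambda^\alpha).$$

**Proof.** By integration along the path of Lemma 3.4, it suffices to show that $\partial_b\log F$ increases with $t$ whenever $b$ is admissible. Put $\Sigma=F/P_k=\sum_{j\ge k}e_j/e_k$. Then
$$\partial_b\log F=-\frac{tB}{A\Sigma},\qquad D\log\frac{A\Sigma}t=\nu(\kappa)+D\log\Sigma.$$
Since $\varepsilon\Theta=\nu(\kappa)+2a\varepsilon$, Lemma 3.5 reduces the problem to
$$D\log\Sigma\ge2a\varepsilon.\tag{4.2}$$
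Both sides vanish if $k=n$, so let $k<n$.

The sequence $e_j$ is log-concave, so $e_{j+1}\le ae_j$ for $j\ge k$. Hence $1-1/\Sigma=za$ for some $z\in[0,1]$. By (3.1), $D\Sigma\ge\Sigma-1$, that is,
$$D\log\Sigma\ge za.$$
On the other hand, (4.1) gives
$$D\log\Sigma=\frac{U_k}\Sigma-U_k+aU_{k+1}=a\big(\nu^+(u)+(1-z)U_k\big)\ge a(2-z)\nu(u).$$
Here $\nu^+(u)\ge\nu(u)$ by Lemma 3.2(a), and $U_k\ge\nu(u)$ because $\pi_i^+\ge\nu_i$. Combining the two bounds,
$$D\log\Sigma\ge2a\,\frac{\nu(u)}{1+\nu(u)}.$$
The function $u$ decreases and $y-\kappa$ increases. Chebyshev's inequality and Lemma 3.1 therefore give
$$\nu(u)\,\nu(y-\kappa)\ge\nu(x-u\kappa)\ge\nu(\kappa).$$
This says that $\nu(u)/(1+\nu(u))\ge\varepsilon$, and (4.2) follows. ∎

Under a bound on the spread, the same inequality decides the likelihood ratio order. The constant in the bound does not depend on $n$ or $k$.

**Theorem 4.2.** *Let $\alpha>0$ and $1\le k\le n$. Suppose that $\theta^\alpha$ has wider gaps than $\lambda^\alpha$, and that*
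$$25(\theta_n^\alpha-\theta_1^\alpha)\le\theta_1^\alpha+\dots+\theta_{n-k+1}^\alpha.\tag{4.3}$$
*Then*
$$X^\lambda_{k:n}\le_{lr}X^\theta_{k:n}\iff M_k(\theta^\alpha)\le M_k(\lambda^\alpha).$$

**Proof.** Every point of the path in Lemma 3.4 satisfies (4.3). It suffices to prove $D\,\partial_b\log f\ge0$ at such a point, for admissible $b$. There $h\ge x_1+\dots+x_m\ge\max(x_1,25\delta)$, so
$$h\ge\tfrac23x_1+\tfrac{25}3\delta.\tag{4.4}$$

Put $K=1+U_{k-1}-h$ and $d=D\log(t/h)$. By Lemma 3.6, $d\le\delta$. From (4.1), $\partial_b\log f=-(t/h)(KB+DB)$. Hence
$$D\,\partial_b\log f=\frac th\Big(WB-(K+d)DB-D^2B\Big),\qquad W=-DK-dK.\tag{4.5}$$

*The terms containing $DB$.* For $i<j$, Lemma 3.1 gives
$$D(v_j-v_i)=\int_{x_i}^{x_j}(v'+xv'')\,dx\le\Big(1+\frac{x_n}3\Big)(v_j-v_i).$$
Differentiate $DB=\langle b,v\rangle$ term by term in (3.6) and use Lemma 3.6. This gives
$$(K+d)DB+D^2B\le H\,DB,\qquad H=2+U_{k-1}-h+\frac{x_n}3+4\delta.\tag{4.6}$$

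*The coefficient $W$.* Let $g=1-\nu(u)$, so that $K=U_k+g-h$. We have $Dh=(1-d)h$ and $D\log A=1+\nu(\kappa)$. Since $h=AU_k$, it follows that $D\log U_k=-d-\nu(\kappa)$. Moreover, $D\log\nu_i-\kappa_i-\sigma_i$ does not depend on $i$, so
$$Dg=\nu(u)\nu(\kappa)-\operatorname{Cov}_\nu(u,\sigma).$$
Substitution yields
$$W=h+\nu(\kappa)U_{k-1}+\operatorname{Cov}_\nu(u,\sigma)-dg.$$
By Lemma 3.6,
$$\operatorname{Cov}_\nu(u,\sigma)=-\sum_{i<j}\nu_i\nu_j(u_i-u_j)(\sigma_j-\sigma_i)\ge-2\delta g.$$
Since $0\le g\le\min(1,\nu(\kappa))$, we obtain
$$W\ge h-3\delta\ge0,\qquad W\ge h+\nu(\kappa)(U_{k-1}-3\delta).$$

Put $\bar u=U_k/k$ and $Z=\bar u/\varepsilon+U_{k-1}-3\delta$. Lemma 3.2(a) gives $U_{k-1}\le(k-1)\bar u$, so $2\varepsilon Z\le(k+1)\bar u$. Also $h=kA\bar u=\big(\nu(y)+(k+1)a\big)\bar u$. Therefore
$$W\ge\nu(\kappa)Z+(k+1)a\bar u\ge\varepsilon\Theta Z.\tag{4.7}$$

*Comparison.* By Lemma 3.1, $\varepsilon\le\kappa_1/y_1$ and $\bar u\ge u_n\ge u_1-\delta\kappa_1/y_1$. Thus
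$$\frac{\bar u}\varepsilon\ge\frac{x_1}{\kappa_1}-\delta\ge2-\frac{x_1}3-\delta.$$
By (4.4), it follows that $Z-H\ge h-\frac23x_1-\frac{25}3\delta\ge0$.

If $H\le0$, then $H\,DB\le0\le WB$. If $H>0$, then Lemma 3.5 and (4.7) give $H\,DB\le\varepsilon\Theta ZB\le WB$. In both cases (4.5) is nonnegative, by (4.6). ∎

If $\theta_n^\alpha\le\rho\,\theta_1^\alpha$, then (4.3) holds whenever $n-k+1\ge25(\rho-1)$. So it excludes at most the $25(\rho-1)$ largest order statistics, however large $n$ is. Since $x_1\le h/m$, the proof also works with $25m/(3m-2)$ in place of $25$. We have not determined the best constant.

The next two examples show that the gap condition cannot be replaced by majorization, and that (4.3) cannot be dropped.

**Example 4.3.** Let $0<\alpha\le1$, $3\le k\le n$ and $\eta>0$. Take
$$\lambda=(1,\dots,1,1+2\eta,1+2\eta),\qquad\theta=(1,\dots,1,1+\eta,1+3\eta).$$
Then $\theta$ majorizes $\lambda$, and (4.3) holds for small $\eta$. As $t\to\infty$, both densities are asymptotic to $m\binom{n-2}m\alpha t^{\alpha-1}e^{-mt^\alpha}$, so their ratio tends to $1$. An increasing ratio would then be at most $1$ everywhere, which would force the densities to coincide. This contradicts (1.2), because $e_k(\theta^\alpha)<e_k(\lambda^\alpha)$.

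With $k=n$, this answers the question of Torrado and Kochar (2015) negatively for every $n\ge3$. The failure for $\alpha=1$ and $n=3$ was already known from Boland et al. (1994).

**Example 4.4.** Let $\alpha=1$ and $q=\lfloor e^L\rfloor$. Consider the parallel systems with rates
$$\lambda=(2,\underbrace{L+1,\dots,L+1}_q),\qquad\theta=(1,\underbrace{L,\dots,L}_q),$$
and let $L\to\infty$. At $t_L=1+(\log L)/(2L)$ we have $qe^{-Lt_L}\sim L^{-1/2}$. Hence
$$f^\theta(t_L)\sim(1-e^{-1})\sqrt L,\qquad f^\lambda(t_L)\sim(1-e^{-2})e^{-1}\sqrt L,$$
and the ratio $f^\theta/f^\lambda$ at $t_L$ tends to $e^2/(e+1)>1.9$. At $t=5/4$ it tends to $e^{5/4}/2<1.8$. So the ratio is not increasing when $L$ is large.

Fix such an $L$. Add a component of rate $R$ to $\lambda$ and one of rate $R+q+1$ to $\theta$. As $R\to\infty$ the densities converge pointwise to the previous ones, so the failure persists for large $R$. The new $\theta$ has wider gaps than the new $\lambda$, and the two vectors have the same sum $M_n$. Thus the reverse hazard rate order holds, but the likelihood ratio order fails.

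The last systems have three types of component. For two types with nested parameters, no bound on the spread is needed. This rests on the following lemma, in which the subscripts $1$ and $2$ refer to the types.

**Lemma 4.5.** *Let $\alpha=1$ and $2\le k\le n=p+q$, where $p,q\ge1$. Suppose that $p$ components have rate $\lambda_1$ and $q$ have rate $\lambda_2\ge\lambda_1$. Let $S_i$ be the derivative of $\log f$ with respect to the rate of a single component of type $i$. Then*
$$DS_1\le0,\qquad w_1(\lambda)\,DS_2\ge w_2(\lambda)\,DS_1.$$

**Proof.** By continuity, assume $\lambda_1<\lambda_2$. Put $\Delta=v_2-v_1$ and $\eta=u_1-u_2$. A dot denotes differentiation with respect to $\log y_2$, with all variables of type 2 moving together. If $G(y_1,y_2)$ is homogeneous of degree $r$, then $DG=rv_1G+\Delta\dot G$. Symbols introduced in this proof are local to it.

*Step 1: algebraic relations.* Let $g_i$ be $e_{k-1}$ with one variable of type $i$ deleted. Let $E_r$ be $e_r$ with one variable of each type deleted, and put $C=E_{k-1}/E_{k-2}$. Then $g_1=E_{k-2}(C+y_2)$ and $g_2=E_{k-2}(C+y_1)$. By (KT) and homogeneity, $\dot C=sC$ for some $s\in[0,1]$. Define
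$$N_1=\frac{py_1}{C+y_1},\quad N_2=\frac{qy_2}{C+y_2},\quad a_1=\frac{sC}{C+y_1},\quad a_2=\frac{(1-s)C}{C+y_2},$$
and put $N=N_1+N_2$, $c=a_1+a_2$ and $\gamma=1-c\in(0,1]$.

We have $(\log g_1)^{\displaystyle\cdot}=N_2$ and, by homogeneity, $(\log g_2)^{\displaystyle\cdot}=k-1-N_1$. Differentiating $g_1/g_2=(C+y_2)/(C+y_1)$ therefore gives
$$\gamma=\big(\log(g_1/g_2)\big)^{\displaystyle\cdot}=N-k+1.$$
Also $\dot N_1=-a_1N_1$ and $\dot N_2=a_2N_2$, so $\dot\gamma=a_2N_2-a_1N_1$. Since $g_1$ has degree $k-1$ and nonnegative coefficients, $N_2\le k-1$. Equivalently, $N_1\ge\gamma$.

We claim that there is a number $\beta$ with
$$\dot\gamma=c(\gamma-2\beta),\qquad\beta\ge0,\qquad\frac{CN_2}{y_2}=q-N_2\ge c+\beta.\tag{4.8}$$
If $k=n$, then $C=c=0$ and we take $\beta=0$. If $k<n$, then $c>0$ and the first equation defines $\beta$.

To prove $\beta\ge0$, use homogeneity to set $y_1=1$, and put $\zeta=1/y_2\in(0,1)$. By (KT) and (ML), $1/C=E_{n-k}(1/y)/E_{n-k-1}(1/y)$ is increasing and concave in $\zeta$. A product of positive decreasing convex functions is convex, so
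$$R=\frac{g_1}{y_2g_2}=1-\frac{1-\zeta}{1+1/C}$$
is concave in $\zeta$. Now $\zeta R'=cR$, whence $\zeta^2R''=(\dot\gamma-c\gamma)R=-2c\beta R$. Thus $\beta\ge0$.

For the last part of (4.8), put $Q_j=\binom p{k-j}\binom qjy_1^{k-j}y_2^j$. Then $qy_2g_2=\sum jQ_j$ and $py_1g_1=\sum(k-j)Q_j$. Taking the logarithmic derivative of their ratio gives
$$pq\,y_1y_2g_1g_2\,c=k\sum_{i<j}(j-i)^2Q_iQ_j.$$
The right side has nonnegative coefficients and degree at most $2q-1$ in $y_2$. Its logarithmic derivative therefore satisfies
$$1+N_2+(N_2-\gamma)+(2\beta-\gamma)\le2q-1.$$
This completes the proof of (4.8).

*Step 2: the derivatives.* Put
$$V=N_1u_1+N_2u_2,\qquad\bar u=V/N,\qquad\psi=N_2/N,\qquad\phi=N_2u_2/V.$$
Then $u_2\le\bar u\le1$ and $\phi\le\psi$. The derivative of $F$ in one rate of type $i$ is $te^{-px_1-qx_2}g_i$. Using $px_1+qx_2=CV+N_1x_1+N_2x_2$, we find
$$S_i=\frac{g_iK_i}{p\lambda_1g_1+q\lambda_2g_2},\qquad K_i=1-px_1-qx_2+D\log g_i=1+(1-C)V-\gamma v_i.$$
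Consequently $DS_i=-g_iW_i/(p\lambda_1g_1+q\lambda_2g_2)$, where
$$W_1=-DK_1-\phi\gamma\Delta K_1,\qquad W_2=-DK_2+(1-\phi)\gamma\Delta K_2.$$
Since $K_1-K_2=\gamma\Delta$,
$$W_2-W_1=\gamma\Delta H,\qquad H=\frac{D\Delta}\Delta+\frac{\dot\gamma}\gamma\Delta+\phi K_1+(1-\phi)K_2.\tag{4.9}$$
Next use $DC=C(v_1+s\Delta)$, $\ D\log V=-\kappa_1-a_1\Delta-\phi\gamma\Delta$ and $sC=a_1(C+y_1)$. They give
$$W_1=V(C+\kappa_1)+\gamma Dv_1+\Delta T,\qquad T=(1+y_1)(a_1V+u_1\dot\gamma)-\phi\gamma(1-\gamma v_1).\tag{4.10}$$
The factor $a_1V+u_1\dot\gamma$ has two useful forms:
$$a_1V+u_1\dot\gamma=N_2(a_1u_2+a_2u_1)=c\psi\big((k-1)\bar u-2\beta\eta+\gamma(\bar u+\eta)\big).\tag{4.11}$$

*Step 3: bounds for $W_1$ and $H$.* The term subtracted in $T$ is at most $c\phi\gamma$. The first form in (4.11) is at least $c\phi V$, and $(1+y_1)V\ge N_1v_1\ge\gamma$. Hence $T\ge0$ and $W_1>0$, which proves $DS_1<0$.

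The second form, together with $(1+y_1)(\bar u+\eta)\ge v_1\ge1$, gives
$$T\ge(1+y_1)\,c\psi\big((k-1)\bar u-2\beta\eta\big).$$
Because $T\ge0$, the factor $1+y_1$ can be dropped. Since $Dv_1\ge\kappa_1$, we conclude that
$$W_1\ge\bar u\big(CN+(N+\gamma)\kappa_1\big)+c\psi\Delta\big((k-1)\bar u-2\beta\eta\big).\tag{4.12}$$

By (4.8), $\dot\gamma/\gamma\le c$ and $CV\ge(c+\beta)x_2$. Also $K_2\le K_1$, $\ N+c=k$ and $x_2\ge2\eta$. So (4.9) gives
$$H\le\frac{D\Delta}\Delta-\kappa_1+V+cu_2-\beta x_2\le\frac{D\Delta}\Delta-\kappa_1+k\bar u-2\beta\eta.$$
Put $z=\kappa_1/y_1$ and $\chi=z(y_2-y_1)/\Delta$. By Lemma 3.1, $z\le\frac12$ and $\chi\ge1$. The identities
$$u_2(y_2-y_1)=\Delta+\eta(1+y_1),\qquad D\Delta=(1-u_2)\Delta+\eta(1+\kappa_1)$$
imply
$$(2\chi-1)u_2\Delta-D\Delta+\kappa_1\Delta=(\Delta+\eta)(2z+\kappa_1-1).$$
This is nonnegative, because $\kappa_1\ge x_1/2\ge\tanh(x_1/2)=y_1/(2+y_1)$. Therefore
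$$H\le(k-1+2\chi)\bar u-2\beta\eta\le(k+1)\chi\bar u.\tag{4.13}$$

*Step 4: comparison with the gradient of $M_k$.* Keep the present $y$ fixed. Apply (4.9)–(4.11) to the system whose rates are $y_1,y_2$, and let its time tend to $0$. By (1.2), whose bracketed factor is analytic in time and in the rates, $DS_2/DS_1$ tends to $w_2(y)/w_1(y)$. In this limit $H\to k+1$ and $T\to(k-1)c\psi$, with $c$ and $\psi$ at their present values. Hence
$$\frac{w_2(y)}{w_1(y)}=\frac{g_2}{g_1}\left(1+\frac{(k+1)\gamma(y_2-y_1)}{2CN+(N+\gamma)y_1+(k-1)c\psi(y_2-y_1)}\right)=\frac{g_2}{g_1}\left(1+\frac{(k+1)\gamma\Delta}{Y+(k-1)c\psi\Delta}\right),$$
where $Y=\big(2zCN+(N+\gamma)\kappa_1\big)/\chi$.

By (4.8), $Y\ge2CN\Delta/(y_2-y_1)\ge2c\psi\Delta$. Write $\vartheta=H/(k+1)$. Then (4.12) and (4.13) give
$$\begin{aligned}W_1-\vartheta\big(Y+(k-1)c\psi\Delta\big)&\ge(\chi\bar u-\vartheta)Y+c\psi\Delta\big((k-1)(\bar u-\vartheta)-2\beta\eta\big)\\&\ge c\psi\Delta\big((k-1+2\chi)\bar u-2\beta\eta-H\big)\ge0.\end{aligned}$$
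It follows that
$$\frac{DS_2}{DS_1}=\frac{g_2}{g_1}\Big(1+\frac{\gamma\Delta H}{W_1}\Big)\le\frac{w_2(y)}{w_1(y)}\le\frac{w_2(\lambda)}{w_1(\lambda)}.$$
The last inequality is Lemma 3.3 for the indicator of type 2, combined with $pw_1+qw_2=m$. Since $DS_1<0$, the lemma follows. ∎

**Theorem 4.6.** *Let $\alpha>0$, $p,q\ge1$ and $1\le k\le n=p+q$. Let*
$$\lambda=(\underbrace{\lambda_1,\dots,\lambda_1}_p,\underbrace{\lambda_2,\dots,\lambda_2}_q),\qquad\theta=(\underbrace{\theta_1,\dots,\theta_1}_p,\underbrace{\theta_2,\dots,\theta_2}_q),$$
*where $\theta_1\le\lambda_1\le\lambda_2\le\theta_2$. Then*
$$X^\lambda_{k:n}\le_{lr}X^\theta_{k:n}\iff X^\lambda_{k:n}\le_{rh}X^\theta_{k:n}\iff M_k(\theta^\alpha)\le M_k(\lambda^\alpha).$$

**Proof.** Take $\alpha=1$ and assume (1.3). Move the second rate linearly from $\lambda_2$ to $\theta_2$. As in Lemma 3.4, choose the first rate smoothly in $[\theta_1,\lambda_1]$ so that $M_k$ changes linearly. The velocity $(b_1,b_2)$ then satisfies $b_2\ge0$ and $pb_1w_1+qb_2w_2\le0$. At each point of the path, Lemma 4.5 gives
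$$D\,\partial_b\log f=pb_1DS_1+qb_2DS_2\ge(pb_1w_1+qb_2w_2)\frac{DS_1}{w_1}\ge0.$$
Integrating along the path shows that $f^\theta/f^\lambda$ is increasing. ∎

For $1<k<n$, the criterion orders pairs that are not related by weak majorization. Take $\alpha=1$, $\lambda=(6,7,7)$ and $\theta=(1,10,10)$. Then $M_2(\theta)=21+\frac56$ and $M_2(\lambda)=20+\frac{42}{19}$. So $X^\lambda_{2:3}\le_{lr}X^\theta_{2:3}$, although $\theta$ has the larger total rate.

We finish with conditions on the scale parameters themselves.

**Corollary 4.7.** *Let $0<\alpha\le1$ and $\lambda\preceq^w\theta$.*

(a) *In the nested multiple-outlier model of Theorem 4.6, $X^\lambda_{k:n}\le_{lr}X^\theta_{k:n}$ for every $k$.*

(b) *For general vectors, suppose that $\theta_i-\lambda_i$ and $\theta_i/\lambda_i$ are both increasing in $i$. Then $X^\lambda_{k:n}\le_{lr}X^\theta_{k:n}$ for every $k$ that satisfies (4.3).*

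**Proof.** The function $\lambda\mapsto M_k(\lambda^\alpha)$ is symmetric, increasing and concave. Hence $\lambda\preceq^w\theta$ implies (1.3); see Marshall et al. (2011, 3.A.8 and 3.C.2). Part (a) now follows from Theorem 4.6.

For (b) we check that $\theta^\alpha$ has wider gaps than $\lambda^\alpha$. The indices with $\theta_i\le\lambda_i$ form an initial segment. On it, $\lambda_i^\alpha-\theta_i^\alpha$ is the integral of the decreasing function $\alpha x^{\alpha-1}$ over $[\theta_i,\lambda_i]$. This interval moves right and shortens as $i$ grows, so the integral decreases. On the remaining indices,
$$\theta_i^\alpha-\lambda_i^\alpha=\lambda_i^\alpha\big((\theta_i/\lambda_i)^\alpha-1\big)$$
is positive and increasing. Theorem 4.2 therefore applies. ∎

For $k=n$, part (a) recovers Theorems 4.4 and 4.11 of Torrado and Kochar (2015), and the case of their Theorem 4.7 in which the two parameter pairs are similarly ordered.
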